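# Approximate Effective Resistances in Subpolynomial Amortized Time against an Adaptive Adversary, with an Application to Graph-based Selective Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Second-order selective samplers on graphs score each node by its *uncertainty*. Maintaining this score directly takes quadratic time per update, so the graph Laplacian is usually truncated to low rank. At full rank, the score is an effective resistance in a network that the sampler modifies in response to earlier scores. A data structure for it must therefore tolerate *adaptive* updates. We give a randomized data structure that processes any adaptively chosen sequence of $m$ edge insertions, edge deletions and $(1\pm\varepsilon)$-approximate resistance queries in total time $m^{1+o(1)}$, with high probability, whenever $\varepsilon=m^{-o(1)}$. The graph is undirected with polynomially bounded weights, and time is counted in real arithmetic operations. The adversary may see every random bit drawn so far. For all-pairs queries on general graphs, the earlier subpolynomial bound allows only insertions, and the published fully dynamic bounds are polynomial even for an oblivious adversary. As a consequence, full-rank uncertainties can be approximated in almost-linear total time under any query and update rule, on a graph that may itself change.**

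***Keywords*—Selective Sampling, Effective Resistance, Dynamic Graph Algorithms, Adaptive Adversary**

## I. Introduction

A selective sampler receives the nodes of a graph one at a time and decides which labels to request. The samplers of Yang, Zhao, Zheng and Li [22] make this decision from a margin and an uncertainty, both derived from Laplacian regularized least squares. On $n$ nodes, the exact model needs $O(n^2)$ time per update. For large graphs, [22] therefore keeps only $d\ll n$ eigenvectors, although its experiments show that accuracy improves with the rank. We ask whether the uncertainty can be maintained at full rank in almost-linear total time.

The uncertainty is an effective resistance, and a model update inserts an edge. This suggests using a dynamic resistance oracle. However, the sampler chooses its updates by reading the oracle's answers. In the aggressive algorithm of [22], a large uncertainty can itself trigger an update. The updates thus depend on the oracle's random choices, and guarantees for a sequence fixed in advance do not apply.

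We solve the general form of this problem. For $m$ adaptively chosen insertions, deletions and queries on an undirected graph with polynomially bounded weights, our Monte Carlo data structure returns $(1\pm\varepsilon)$-approximate resistances in amortized time

$$\exp\Big(O\big((\log m\cdot\log(\varepsilon^{-1}\log m))^{2/3}\big)\Big).$$

The data structure repeatedly replaces a graph by a much smaller one that changes slowly. Each reduction has four parts.

1. A fixed family of edges with sliding endpoints represents the Schur complements onto *all* supersets of a small vertex set at once. The adversary cannot bias this family.
2. The family is subsampled with fixed random signs. A local monitor finds directions in which the sample is inaccurate and repairs them.
3. Each repair exposes a biased set of signs that has a short description. Random signs have few such sets, even after a union bound over all update sequences. Hence there are few repairs.
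4. A few extra terminals keep the sampled edges from sliding too often.

Section II discusses earlier work and Section III states the problem. Section IV gives the data structure and its analysis. Section V applies it to selective sampling, and Section VI concludes. Three proofs are deferred to the Appendix.

## II. Related Work

We review the learning setting and the dynamic graph setting in turn.

**Learning Setting:** Randomized margin-based queries were analyzed in [5]. On graphs, Gu et al. [11] query a node when its uncertainty exceeds a threshold, and [22] combines uncertainty with margin. Both use low-rank representations. Zhou et al. [23] accelerate fully supervised node labeling by approximating kernel columns locally.

**Dynamic Graph Setting:** Durfee et al. [7] obtained sublinear update time for effective resistances by representing Schur complements with random walks. Chen et al. [6] applied this representation recursively and obtained amortized time $n^{2/3+o(1)}\varepsilon^{-O(1)}$ against an oblivious adversary. Recently, [2] reached subpolynomial time under insertions only, and left deletions open. Other recent results treat partially dynamic graphs in $n^2(\varepsilon^{-1}\log n)^{O(1)}$ total time [10], and expanders [18].

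Adaptivity is a recognized obstacle in applications of these structures [9]. The generic remedy of [3] has polynomial overhead. Adaptive $(1\pm\varepsilon)$ *edge* sparsifiers were obtained in [1], but they do not reduce the number of vertices.

Our recursion follows [6], and it shares with [2] the goal of making the recourse of a level independent of its size reduction. We also use squaring and clique sampling [14], [15], [19], the forward–backward martingale decomposition [17], expander decomposition and pruning [12], [20], stable committees [13], and the logarithmic method [4]. Controlling adaptivity by description length is an idea from learning theory [8], [16]. The new elements are the representation valid for all terminal sets, the local monitor, and the bound on its repairs.

## III. Problem Setting

### A. Notations

Graphs are undirected, with positive weights $w_e$ and weighted degrees $d(u)$. We identify a graph $G$ with its Laplacian and write $G(x)=\sum_{uv}w_{uv}(x_u-x_v)^2$. The notation $H\approx_\delta G$ means $(1-\delta)G\preceq H\preceq(1+\delta)G$. For a positive definite $M$, let $\|x\|_M^2=x^\top Mx$.

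For a set $T$ of *terminals*, $E(T)$ is the set of edges with both endpoints in $T$. The Schur complement $\mathrm{SC}(G,T)(x)$ is the minimum of $G(x')$ over all $x'$ that agree with $x$ on $T$. It has the standard expansion (see [7])

$$\mathrm{SC}(G,T)(x)=\frac12\sum_P\nu(P)(x_{u_0}-x_{u_\ell})^2,\qquad \nu(P)=\frac{\prod_{i=1}^{\ell}w_{u_{i-1}u_i}}{\prod_{i=1}^{\ell-1}d(u_i)},\tag{1}$$

where $P=(u_0,\dots,u_\ell)$ ranges over walks with endpoints in $T$ and interior outside $T$. The effective resistance between $a$ and $b$ is the reciprocal of the edge weight of $\mathrm{SC}(G,\{a,b\})$.

Let $m_0$ be the total number of operations, assumed large, and put $\Lambda=\log^2m_0$. One level of the recursion has accuracy $\xi$ and an integer reduction factor $k\ge\Lambda/\xi$. The letter $K$ denotes a bound of the form $k^{O(\log k)}$, which may grow from one statement to the next. The notation $\tilde O$ hides factors $(\Lambda/\xi)^{O(1)}$, with exponents independent of $k$. All sizes, input weights and reciprocal input weights will be $e^{o(\Lambda)}$. "With high probability" (w.h.p.) means with probability $1-e^{-\Omega(\Lambda)}$.

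Besides scalar concentration bounds and Cheeger's inequality, we use two known results.

**Fact 1** (matrix Bernstein [21]). *Let $X_i$ be independent $n\times n$ matrices with $0\preceq X_i\preceq rC$ and $\sum_i\mathbb EX_i\preceq C$. For $\delta\le1$, both inequalities $\pm\sum_i(X_i-\mathbb EX_i)\preceq\delta C$ hold except with probability $2ne^{-\delta^2/(3r)}$.*

**Fact 2** ([20], Theorem 1.2, with logarithms and failure probability taken relative to the size bound $e^\Lambda$). *Given an unweighted graph with $m$ edges and $\phi\in(0,1)$, one can w.h.p. remove $O(\phi m\Lambda^3)$ edges, in time $O(m\Lambda^4/\phi)$, so that every remaining component has conductance at least $\phi$.*

### B. Laplacian Regularized Least Squares

Let $L$ be the Laplacian of the data graph, and let $\mu,\gamma$ be the regularization parameters of [22]. Let $\mathcal U_t$ be the set of rounds before $t$ in which the model was updated. At full rank, after an orthogonal change of basis, the model of [22] is

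$$C_t=\mu L+(1+\gamma)\sum_{i\in\mathcal U_t}\mathbf 1_{v_i}\mathbf 1_{v_i}^\top,\qquad b_t=\sum_{i\in\mathcal U_t}y_i\mathbf 1_{v_i}.$$

At node $v_t$, the uncertainty is $r_t=(C_t^{-1})_{v_tv_t}$ and the fitted value is $f_t=(C_t^{-1}b_t)_{v_t}$. The margin is $p_t=f_t/(1+(1+\gamma)r_t)$. Inverses are taken on the component of $v_t$. If that component has had no update, then $r_t=\infty$.

Add two vertices $s_+,s_-$ to the graph $\mu L$. For each $i\in\mathcal U_t$, join $v_i$ to $s_{y_i}$ by an edge of weight $1+\gamma$. Let $Q_t$ be the Schur complement of this network onto $\{v_t,s_+,s_-\}$. Then

$$r_t=\frac1{Q_t(1,0,0)},\qquad f_t=\arg\min_z\,Q_t\Big(z,\frac1{1+\gamma},\frac{-1}{1+\gamma}\Big).\tag{2}$$

**Definition 1.** *An instance of size $m$ is a sequence of $m$ operations on an initially empty multigraph. An operation inserts an edge, deletes an edge, or queries a set $S$ of at most three vertices. A correct answer is a graph $\hat Q\approx_\varepsilon\mathrm{SC}(G,S)$. The adversary is adaptive: each operation may depend on all earlier answers and on all random bits drawn so far.*

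Arithmetic on reals, and drawing a uniform or Gaussian variable, take unit time.

## IV. Algorithms

We first reduce a graph with at most $m$ edges during an *epoch* of $\lceil m/k\rceil$ operations, and then recurse. In Subsections A–C, $G$ is a graph of maximum degree three with $O(m)$ edges, in which every edge has been subdivided by a *midpoint* into two halves of twice the weight.

### A. Sliding Edges

**Definition 2.** *A list $h$ is a sequence of distinct vertices in which every vertex but the first, $s(h)$, is adjacent to an earlier one. Let $h[T]$ be its first vertex in $T$, if any. Let $h|Z$ be the part of $h$ strictly before its first vertex in $Z$, or all of $h$ if there is none. Put*

$$\mathrm{osc}_Z(h,x)=\max_{u\in h|Z}|x_u-x_{s(h)}|,$$

*with value zero if $h|Z$ is empty. A sliding edge $(\omega,h,h')$ consists of a weight and two lists with the same first vertex. Given $T$, it is an edge of weight $\omega$ between $h[T]$ and $h'[T]$ if these exist and differ. Otherwise it is absent.*

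Sliding edges with $\omega\in(\theta/2,\theta]$, where $\theta$ is a power of two, form *class* $\theta$. A midpoint is *$\theta$-light* if its two edges have weight at most $\theta/2$.

**Lemma 1.** *In time $mK$ one can construct a set $T_0$ of $O(m/k)$ vertices, a set $Z_0$ of $O(m/k)$ midpoints, and at most $mK$ sliding edges, in at most $\Lambda$ classes and with lists of length at most $K$. One also obtains a graph $B_\theta$ for each class. Each edge of $B_\theta$ has a support of at most $K$ vertices, and $B_\theta(Z)$ denotes the edges whose supports avoid $Z$.*

*W.h.p. the following hold simultaneously for all $T\supseteq T_0$, all sets of midpoints $Z\supseteq Z_0$, and all $x$.*

*(a) The sliding edges form a graph $H(T)\approx_\xi\mathrm{SC}(G-E(T),T)$.*

*(b) No list of class $\theta$ contains a $\theta$-light midpoint.*

*(c) For each class,*

$$2\sum_{(\omega,h,h')\text{ of class }\theta}\omega\big(\mathrm{osc}_Z(h,x)+\mathrm{osc}_Z(h',x)\big)^2\le B_\theta(Z)(x)\le\Lambda^{O(1)}(G-Z)(x).$$

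*(d) Each vertex meets at most $K$ edges of $B_\theta(Z)$, each of weight at most $K\theta$. It lies in at most $K$ truncated lists $h|Z$ of length at least two.*

**Lemma 2.** *Let $Z_\theta$ initially consist of the $\theta$-light midpoints, and let an adaptive adversary add $b$ midpoints to it. In total time $mk^{O(1)}$ one can add $O((b+m/k)\Lambda^3)$ further midpoints so that, w.h.p., at the start and after each adversarial addition,*

$$(G-Z_\theta)(x)\ge\alpha\theta\|x\|^2$$

*for all $x$ with mean zero on every component of $G-Z_\theta$. Here $\alpha=k^{-O(1)}$.*

The proofs are in Appendices A and B.

We run Lemma 2 for every class, feeding it $Z_0$ and the midpoints of deleted edges. To *isolate* a midpoint is to make it and its two neighbors terminals. We isolate every deleted midpoint. We also isolate every midpoint that is not $\theta$-light before it enters $Z_\theta$.

If a sliding edge of class $\theta$ is present, its endpoints lie in $h|Z_\theta$ and $h'|Z_\theta$. Indeed, its first vertex is not a terminal, and a list reaches an isolated midpoint only after one of its terminal neighbors. By Lemma 1(c), the part $H_\theta(T)$ of class $\theta$ therefore satisfies

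$$H_\theta(T)\preceq\tfrac12M_\theta,\qquad M_\theta:=B_\theta(Z_\theta)+\alpha\theta I.\tag{3}$$

The matrix $M_\theta$ is sparse, has condition number $K^{O(1)}$, and only decreases over time.

### B. Monitoring a Signed Graph

For a large constant $C$, put

$$\eta=\xi/\Lambda^C,\qquad\beta=\eta^3/(10^5\Lambda),\qquad\tau=\beta^3/\Lambda.$$

Consider a matrix $M=B+I\preceq KI$, where $B$ is a graph. Let $A$ be a set of weighted edges with signs $\sigma_e=\pm1$. Assume that each vertex meets at most $K$ edges of $A$ and $B$. For $e=ab$ of weight $\omega_e$, write $v_e=\sqrt{\omega_e}(\mathbf 1_a-\mathbf 1_b)$. Doubling the positive edges and dropping the negative ones causes the error

$$\Delta=\sum_{e\in A}\sigma_ev_ev_e^\top.$$

**Definition 3.** *A set $F\subseteq A$ is a witness if there are a vector $x$ with $\|x\|_M=1$, a sign $\varsigma$, and $\lambda=(1+\beta)^{-i}$ with an integer $0\le i\le\Lambda/\beta$, such that $F=\{e\in A:(v_e^\top x)^2\ge\lambda\}$ and*

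$$\varsigma\sum_{e\in F}\sigma_e\ge\frac\eta4\Big(|F|+\frac{|F'|}\beta+\frac1{\Lambda\lambda}\Big).\tag{4}$$

*Here $F'=\{e\in A:\lambda/(1+\beta)\le(v_e^\top x)^2<\lambda\}$.*

**Lemma 3.** *Suppose that $A$ and $B$ change adaptively between calls, and that $\sum_{e\in A}v_ev_e^\top\preceq M$ at each call. There is a monitor which, at each call, removes a sequence of witnesses from $A$ and w.h.p. ends with $\pm\Delta\preceq12\Lambda\eta M$. Its total time is w.h.p. $K^{O(1)}$ times the sum of the numbers of vertices, initial edges and edge changes.*

The proof is in Appendix C.

### C. Sparsification with Few Repairs

Fix a class $\theta$. Let $J\le\Lambda$ be the least integer such that $2^J$ exceeds the number of sliding edges. At the start of the epoch, each sliding edge receives independent uniform signs $\sigma^{(0)},\dots,\sigma^{(J-1)}$. These are never redrawn.

For each *stage* $j<J$ we run a monitor with reference matrix $M_\theta$, rescaling all weights by $1/(\alpha\theta)$. Its set $A_j$ consists of the present sliding edges whose first $j$ signs are positive and that have not been promoted at any stage $i\le j$. They have weights $2^j\omega$ and signs $\sigma^{(j)}$. An edge removed by this monitor is permanently *promoted at stage $j$*. Edges whose signs are all positive are promoted at stage $J$ from the start. W.h.p. there are $O(\Lambda)$ of these.

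A *step* adds one vertex to $T$ or to $Z_\theta$. After initialization and after each step, we call the monitors in the order $0,\dots,J-1$. Let $\tilde H_\theta$ consist of the present promoted edges. Each has weight $2^j\omega$, where $j$ is the least stage at which it is promoted. Then

$$\tilde H_\theta=H_\theta(T)+\Delta_0+\dots+\Delta_{J-1},\tag{5}$$

where $\Delta_j$ is the error of stage $j$.

The partial sum $H_\theta(T)+\sum_{i<j}\Delta_i$ is a graph with nonnegative weights that contains $A_j$. By (3) and induction, it is at most $(\frac12+12j\Lambda\eta)M_\theta\preceq M_\theta$. So the hypothesis of Lemma 3 holds at every call.

The next lemma is where adaptivity is handled.

**Lemma 4.** *W.h.p., for every sequence of steps and at every time with $T\ne\emptyset$, the number of promotions made so far is $\tilde O(|T|)$.*

*Proof:* Fix a class and a stage $j<J$. We encode runs over an alphabet of size $e^\Lambda$. A *script* lists the initial terminals, the initial non-light elements of $Z_\theta$, a separator, and the subsequent steps. A script that ends with $t$ terminals has at most $3t$ symbols.

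Call an edge *high* at a given time if it is present, its first $j$ signs are positive, and $v_e^\top M_\theta^{-1}v_e>\tau$ at weight $2^j\omega$.

*Few edges are ever high.* Fix a script with $t$ terminals. For each sliding edge that is ever present, let $\ell_e$ be the maximum over time of $v_e^\top M_\theta^{-1}v_e$ at weight $\omega$. Order these edges by decreasing time of the maximum, and let $z_1,z_2,\dots$ be their vectors at those times. Put $S_i=\alpha\theta I+\sum_{l\le i}z_lz_l^\top$.

Since $Z_\theta$ only grows, Lemma 1(c) gives $S_i\preceq M_\theta$ at the time belonging to $z_i$. All the $z_i$ are supported on $t$ coordinates. Hence

$$\sum_e\ell_e\le\sum_iz_i^\top S_i^{-1}z_i\le\sum_i\ln\frac{\det S_i}{\det S_{i-1}}\le t\Lambda.$$

Thus at most $2^jt\Lambda/\tau$ edges have $2^j\ell_e>\tau$, and this set does not depend on the signs. By Chernoff's bound, more than $6t\Lambda/\tau$ of them have their first $j$ signs positive with probability at most $2^{-6t\Lambda/\tau}$. A union bound over scripts shows that w.h.p. at most $6t\Lambda/\tau$ edges are ever high, for every script.

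*Witnesses have short descriptions.* Let $F$ be a witness with data $x,\varsigma,\lambda$. Put $a=\beta\sqrt\lambda/8$ and start from $\hat x=0$. While some edge $e\in A_j$ that is not high has $|v_e^\top(x-\hat x)|>a$, add $\pm(a/\tau)M_\theta^{-1}v_e$ to $\hat x$, with the sign of $v_e^\top(x-\hat x)$. As in the Perceptron analysis, each addition decreases $\|x-\hat x\|^2_{M_\theta}$ by at least $a^2/\tau$. So there are at most $64\tau/(\beta^2\lambda)$ additions.

Among the edges of $A_j$ that are not high, the test $|v_e^\top\hat x|\ge\sqrt\lambda-a$ accepts all members of $F$. It accepts only members of $F\cup F'$, because $1-\beta/4\ge(1+\beta)^{-1/2}$. We describe $F$ by:

- four header symbols, giving the time, the pair $(\varsigma,\lambda)$, and two lengths;
- the signed edges used to build $\hat x$;
- the wrongly accepted edges and the set $F_{\rm high}$ of high edges of $F$.

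By (4), $F$ is nonempty. If $F_{\rm high}$ is empty, then $\lambda\le\tau$ by Cauchy–Schwarz. In either case the header costs at most $4|F_{\rm high}|+4\tau/\lambda$ symbols. Inequality (4) also gives $|F'|/\beta+1/(\Lambda\lambda)\le4|F|/\eta$. The description therefore has length at most

$$5|F_{\rm high}|+\frac{68\beta}{\Lambda\lambda}+|F'|\le5|F_{\rm high}|+\frac{272\beta}{\eta}|F|\le5|F_{\rm high}|+\frac{\eta^2}{192\Lambda}|F|.\tag{6}$$

*Counting.* Condition on the signs and random tapes of the stages before $j$. A script then determines the whole run of those stages. So a script followed by witness descriptions can be decoded without looking at $\sigma^{(j)}$.

Suppose a fixed string of length $D$ decodes to disjoint signed sets of total size $\Phi>96\Lambda D/\eta^2$. By Hoeffding's inequality, their total signed bias reaches $\eta\Phi/4$ with probability at most $e^{-\eta^2\Phi/32}\le e^{-3\Lambda D}$. There are at most $e^{\Lambda D}$ strings of length $D$. Hence w.h.p. this happens for no string.

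The witnesses of an actual run are disjoint, and by (4) their total bias is at least $\eta\Phi/4$. By (6),

$$\Phi\le\frac{96\Lambda}{\eta^2}\Big(3t+\frac{30t\Lambda}\tau\Big)+\frac\Phi2.$$

Thus $\Phi=\tilde O(t)$. Summing over stages and classes proves the lemma. ■

**Remark.** *The algorithm never computes a leverage score. The quantities $\ell_e$ occur only in the analysis. When a deletion makes some edges more important, the monitor discovers this.*

### D. One Level of Reduction

There are few promoted edges, but each could still slide $K$ times. We prevent this by adding terminals. The next lemma is a simple version of approximately stable committee selection [13].

**Lemma 5.** *Given $N$ lists of length at most $K$ and a number $R\ge1$, one can find in time $NK^{O(1)}$ a set $X$ with $|X|\le N\Lambda/R$ such that every vertex lies in at most $R$ of the truncated lists $h|X$.*

*Proof:* Start with $X=\emptyset$. Call a vertex *crowded* if it lies in more than $R$ truncated lists. Let $q_h$ be the number of crowded vertices in $h|X$. Use the potential $\sum_h\mathsf H(q_h)\le N\Lambda$, where $\mathsf H$ denotes the harmonic numbers.

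Adding the $i$-th crowded vertex of $h|X$ to $X$ lowers the term of $h$ by at least $\mathsf H(q_h)-\mathsf H(i-1)$. These gains sum to $q_h$ over $i$. If any vertex is crowded, then $\sum_hq_h$ exceeds $R$ times the number of crowded vertices, so some vertex has total gain above $R$. Add it and repeat.

Keep the gains in a priority queue. Each list needs updating at most $K$ times, since its set of crowded vertices only shrinks. ■

**Algorithm 1** One epoch

> **Initialize:** Apply Lemmas 1 and 2, draw the signs, and perform items 2–4 below.
>
> **For each operation:**
>
> 1. Make the vertices it names terminals. If it deletes an edge of the initial graph, update every $Z_\theta$ by Lemma 2, isolating midpoints as required.
> 2. After each step, update the sliding edges and run the monitors. At each promotion, append the two lists of the promoted edge to a sequence $\mathcal L$.
> 3. Whenever a dyadic block of $\mathcal L$ is completed, apply Lemma 5 to that block and add the resulting set to $T$. Repeat items 2 and 3 until nothing changes.
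> 4. Publish the net changes to $\tilde H$. This graph consists of $\sum_\theta\tilde H_\theta$, the undeleted edges of $E(T)$, and the surviving edges inserted during the epoch.

**Theorem 1.** *Start from any graph with at most $m$ edges and apply at most $\lceil m/k\rceil$ adaptive operations, where $m\ge k$. W.h.p., in total time $mK^{O(1)}$, one can maintain a graph $\tilde H$ such that*

$$\mathrm{SC}(\tilde H,S)\approx_{O(\xi)}\mathrm{SC}(G_{\rm current},S)$$

*for every set $S$ of vertices named so far. The number of edge insertions and deletions in $\tilde H$, including its initial edges, is $\tilde O(m/k)$. If the input weights lie in $[1/W,W]$, the output weights lie in $[1/W',W']$ with $W'=W(mK)^{O(1)}$.*

*Proof:* *Degree reduction.* Replace each vertex by a path with one copy per incident edge, using path weights $36m^2W/\xi^2$. One copy represents the vertex. For a vector of energy $\mathcal E$, each copy differs from its representative by at most $\xi\sqrt{\mathcal E/(36mW)}$. By the triangle inequality, the original energy of the representatives' values is at most $(1+\xi/3)^2\mathcal E$. Conversely, vectors that are constant on the paths keep their energy. So the replacement changes Schur complements by a factor $1\pm\xi$, whichever original edges are later deleted. Subdividing the edges changes nothing. Now run Algorithm 1.

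*Accuracy.* Let $\bar x$ be the componentwise mean of $x$ on $G-Z_\theta$. Present edges of class $\theta$ stay inside these components, so $\Delta_j(x)=\Delta_j(x-\bar x)$. Lemmas 3, 1(c) and 2 give

$$|\Delta_j(x)|\le12\Lambda\eta\,M_\theta(x-\bar x)\le\eta\Lambda^{O(1)}(G-Z_\theta)(x).$$

The graph $G-Z_\theta$ is a subgraph of the current graph. Sum over stages and classes, and take $C$ large. The total error in (5) is then at most $\xi$ times the current energy of $x$.

This error depends only on the values of $x$ at terminals, so we may minimize over the other values. Edges between terminals pass unchanged through a Schur complement. Lemma 1(a) now gives the stated accuracy.

*Number of terminals.* The terminals not created by Lemma 5 number at most $t_0=\Lambda^{O(1)}m/k$. By Lemma 4, $|\mathcal L|\le w_0|T|$ at all times, for some $w_0=\tilde O(1)$ independent of $R$. Each list lies in at most $\Lambda$ dyadic blocks. With $R=2w_0\Lambda^2$,

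$$|T|\le t_0+\Lambda^2|\mathcal L|/R\le t_0+|T|/2.$$

So $|T|\le2t_0$, and there are $\tilde O(m/k)$ promotions.

*Recourse.* After each operation, $\mathcal L$ is a union of at most $\Lambda$ completed blocks. Every vertex therefore lies in at most $R\Lambda$ of the lists $h|T$ with $h\in\mathcal L$. During the next operation, a previously promoted edge moves or becomes present only if a new terminal lies in one of its two truncated lists. This happens at most $R\Lambda|T|$ times in the epoch. Promotions, edges of $E(T)$ and the operations themselves cause $\tilde O(m/k)$ further changes.

*Time and weights.* Each sliding edge changes at most $2K$ times, and each edge of $B_\theta$ is removed at most once. The time bound follows from Lemmas 1, 2, 3 and 5. The weight bound follows from the cutoff in Appendix A and from $2^J=O(mK)$. ■

### E. The Full Data Structure

**Theorem 2.** *Fix $c>0$. For every $\varepsilon\in(0,1/2]$, there is a randomized data structure for instances of size $m$, in the sense of Definition 1, with weights in $[m^{-c},m^c]$. Against any adaptive adversary, with probability at least $1-m^{-c}$, all its answers are correct and its total time is*

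$$m\cdot\exp\Big(O\big((\log m\cdot\log(\varepsilon^{-1}\log m))^{2/3}\big)\Big).$$

*In particular, the amortized time is $m^{o(1)}$ whenever $\varepsilon=m^{-o(1)}$.*

*Proof:* Put $m_0=m$ and $\xi=\varepsilon/\Lambda$. If $\log(\Lambda/\xi)>\sqrt{\log m}$, the bound allows Gaussian elimination at every query. Otherwise choose $k$ with

$$\log k=\Theta\big((\log m\cdot\log(\Lambda/\xi))^{1/3}\big),$$

using a large constant. Then $K=m^{O(1)}$.

Solve instances of size at most $k$ by Gaussian elimination. Split a larger instance, of size $m'$, into at most $k$ epochs. In each epoch, pass the changes of $\tilde H$ and the queries to a new recursive instance. By Theorem 1 it has size at most $wm'/k$, where $w=(\Lambda/\xi)^{O(1)}\le\sqrt k$. Its operations are adaptive, which Theorem 1 permits.

The depth is $\ell=O(\log m/\log k)=o(\log m)$. Hence all weights and their reciprocals remain $e^{o(\Lambda)}$, and the accumulated error is $O(\ell\xi)\le\varepsilon$. The instances at depth $i$ have total size at most $mw^i$. The total time is therefore

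$$mK^{O(1)}w^\ell=m\exp\Big(O\Big(\log^2k+\frac{\log m\,\log w}{\log k}\Big)\Big),$$

which is the claimed bound. A union bound over the polynomially many epochs completes the proof. ■

## V. Selective Sampling at Full Rank

**Corollary 1.** *Consider the model of Section III-B under any rule for choosing nodes, querying labels and updating. The rule may depend on earlier estimates. It may also withdraw earlier updates, and insert or delete edges of the data graph. Let $m$ bound the total number of edges, changes and rounds. Assume that the edge weights, $\mu$ and $1+\gamma$ lie in $[m^{-c},m^c]$, and that $\varepsilon\le1/2$.*

*Within the time and probability bounds of Theorem 2, one can recognize the rounds with $r_t=\infty$, and in all other rounds output estimates with*

$$|\hat r_t-r_t|\le2\varepsilon r_t,\qquad|\hat f_t-f_t|\le2\varepsilon\sqrt{r_t|\mathcal U_t|}.$$

*Proof:* Query $\{v_t,s_+,s_-\}$ to obtain $\hat Q\approx_\varepsilon Q_t$, and use $\hat Q$ in (2). The first bound is immediate.

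Let $z=(f_t,\frac1{1+\gamma},\frac{-1}{1+\gamma})$ and $u=(1,0,0)$, so that $u^\top Q_tz=0$. Setting all data nodes to zero shows that $Q_t(z)\le|\mathcal U_t|$. Therefore

$$|\hat f_t-f_t|=\frac{|u^\top(\hat Q-Q_t)z|}{\hat Q(u)}\le\frac{\varepsilon\sqrt{Q_t(u)Q_t(z)}}{(1-\varepsilon)Q_t(u)}\le2\varepsilon\sqrt{r_t|\mathcal U_t|}.\qquad■$$

**Discussion.** An uncertainty-threshold rule such as that of [11] can thus be evaluated at full rank, with a $1\pm2\varepsilon$ slack in the threshold and without computing eigenvectors. The bound on $\hat f_t$ is weaker than a uniform additive bound. We do not claim that the mistake bounds of [22] carry over to the estimated margins.

## VI. Conclusion

On graphs with polynomially bounded weights, $(1\pm\varepsilon)$-approximate effective resistances with $\varepsilon=m^{-o(1)}$ can be maintained under adaptive insertions and deletions in subpolynomial amortized time. This removes the need for low-rank truncation in the uncertainty score of graph-based selective samplers. The result is asymptotic, and we have not implemented it. Our methods do not give a deterministic algorithm, worst-case update time, or uniformly accurate margins under adaptive updates.

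## APPENDIX

### A. Proof of Lemma 1

Let the weights of $G$ lie in $[1/W,W]$. We use an accuracy $\delta=k^{-O(1)}$, fixed in Step 6, and a sample size $\rho$ that is a sufficiently large power of $k$.

**Step 1: Cells.** Work first in the unsubdivided graph. Initially every vertex is an *open* component. Scan the edges by decreasing weight.

- An edge between two open components merges them. If the union has at least $k$ vertices, it closes and becomes a *top block*, with an arbitrary vertex as its *head*.
- An edge from an open component to a closed block closes the component and makes it a child block of that block. Its head is its endpoint of this edge.
- Other edges are ignored.

Blocks have fewer than $2k$ vertices and at most $6k$ children. Working upward in each tree of blocks, cut off a subtree whenever it has at least $k$ vertices. This gives *cells* with between $k$ and $8k^2$ vertices. The *root* of a cell is the head of its highest block. Let $T_0$ be the set of roots. Components that remain open are whole components of the graph, and become cells without roots.

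Let $e$ join two cells, and let $u$ be an endpoint of $e$. The block of $u$ closed no later than the scan of $e$, and its ancestors closed earlier. So $u$ is joined to its root, inside its cell, by edges of weight at least $w_e$.

The midpoints of edges between cells are called *ports*. The *network* $N$ of a cell consists of its subdivided edges and the half-edges to its ports. It has at most $\kappa=O(k^2)$ vertices and at most $\kappa$ edges. These networks partition the edges of $G$. Cauchy–Schwarz along the paths just found gives

$$\sum_{p\text{ port}}d(p)g_p^2\le O(\kappa^2)\,G(g)\quad\text{whenever }g=0\text{ on }T_0.\tag{7}$$

**Step 2: Ideal objects in a cell.** A *link* consists of a weight and two lists, its *ends*, which start at ports and enumerate the same vertex set. For an end $h$, let $\bar h$ be the other end and $\omega_h$ the weight. Given $T$, call $h$ *hit* if it contains a terminal. Put $\mathrm{far}(h)=h[T]$ if $h$ is hit, and $\mathrm{far}(h)=s(\bar h)$ otherwise. A family of links defines the graph

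$$Q(x)=\sum_{h\text{ hit}}\omega_h(x_{s(h)}-x_{\mathrm{far}(h)})^2+\frac12\sum_{h\text{ not hit}}\omega_h(x_{s(h)}-x_{\mathrm{far}(h)})^2.$$

In $N$, every port-to-port walk $P$ with no port in its interior gives a link of weight $\nu(P)/2$. Its ends are the first-visit orders of $P$ and of its reversal. By (1), the resulting graph $Q$ is exactly the part of $\mathrm{SC}(N,\text{ports}\cup T)$ incident to nonterminal ports.

For the remaining part, put $t_j=2^j\delta/(\kappa^2W)$ and use all $j\ge0$ with $t_j<3W/\delta$. A *$t$-walk* is a random walk that stops at ports and is killed with probability $t/(d(u)+t)$ at each visit to another vertex $u$. For each non-port $u$ and each $j$, take an independent $t_j$-walk and $t_{j+1}$-walk from $u$. Their first-visit orders form a random sliding edge. Give this distribution total weight $t_j/2$.

Let $\nu_t$ be $\nu$ with $d+t$ in place of $d$. Telescoping the product gives

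$$\nu_t(P)-\nu_{t'}(P)=(t'-t)\sum_{i=1}^{\ell-1}\frac{\prod_{l=1}^\ell w_{u_{l-1}u_l}}{\prod_{l=1}^{i}(d(u_l)+t)\prod_{l=i}^{\ell-1}(d(u_l)+t')}.\tag{8}$$

Consider a walk $P$ of length at least two between terminals, with no terminal or port in its interior. By (8), the sliding edges of index $j$ give it weight $(\nu_{t_j}(P)-\nu_{t_{j+1}}(P))/2$.

The sum over $j$ misses two tails. The upper tail is at most $\delta\nu(P)/2$. By (8) with $t=0$, the lower tails have total weight at most $\kappa t_0$. Their energy is thus at most $\kappa t_0\cdot\kappa W=\delta$ times that of $N-E(T)$. Hence the links and sliding edges together approximate $\mathrm{SC}(N-E(T),\text{ports}\cup T)$ within $1\pm2\delta$.

**Step 3: A maximal inequality.** We claim that the ends of the ideal links satisfy

$$\sum_h\omega_h\,\mathrm{osc}_Z(h,x)^2\le O(1)\,(N-Z)(x).\tag{9}$$

We claim the same for the lists of the ideal sliding edges of each index $j$.

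We follow [17]. Take any network with a set of boundary vertices, and an antisymmetric function $f$ on oriented edges. The measure $\nu$ on boundary-to-boundary excursions is invariant under reversal, and it traverses each oriented edge with total mass at most $w_e$. Let $b(u)=\sum_vw_{uv}f(u,v)/d(u)$ and $f_l=f(u_{l-1},u_l)$. Define

$$Y_i=\sum_{l=2}^i\big(f_l-b(u_{l-1})\big),\qquad Y_i'=\sum_{l=i}^{\ell-1}\big(-f_l-b(u_l)\big).$$

These are martingales along the walk and along its reversal, respectively. For $0\le i<\ell$,

$$2\sum_{l\le i}f_l=Y_{i+1}-Y_1'+Y_{i+1}'+f_1-f_{i+1}.$$

Doob's inequality and $\max_lf_l^2\le\sum_lf_l^2$ now give

$$\sum_P\nu(P)\max_i\Big(\sum_{l\le i}f_l\Big)^2\le O(1)\sum_ew_ef(e)^2.$$

For links, apply this in $N-Z$, with the remaining ports as boundary and $f(u,v)=x_v-x_u$. The event $\mathrm{osc}_Z>a$ is determined by a shortest initial segment that avoids $Z$ and achieves it. The measure of such a segment only increases when $Z$ is removed, because degrees decrease. This proves (9) for links.

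For $t$-walks, also add a boundary vertex joined to every non-port with weight $t$, and let $f=0$ on the new edges. Excursions from this vertex are $t$-walks with mass $t$ per starting vertex. The same argument applies.

**Step 4: Sampling a cell.** Discard objects that traverse no edge, since they are always absent. Divide the others into strata by type, by index $j$, and by their lightest traversed edge $e$, with ties broken consistently.

Each stratum has mass at most $2w_e$. For links this is the traversal bound above. For $t$-walks, the expected number of traversals of $e$, summed over starting vertices, is at most $2w_e/t$. Replace each stratum by $\rho$ independent samples that share its mass equally.

A sample has weight at most $2w_e/\rho$ for every edge $e$ it traverses. By Cauchy–Schwarz along a path, its contribution in Step 2 is at most $O(\kappa/\rho)(N-E(T))$. Its contribution to (9) is at most $O(\kappa/\rho)(N-Z)(x)$.

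There are at most $2^\kappa$ choices for each of $T\cap N$ and $Z\cap N$. Fact 1 therefore preserves Step 2, with error $O(\delta)$, for all $T$. The left side of (9) is the square of a seminorm, so it suffices to bound it on a $\frac12$-net of the unit sphere of $N-Z$. Such a net has at most $5^\kappa$ points, and Chernoff's bound preserves (9) for all $Z$ and $x$.

Each sample takes $k^{O(1)}$ time, regardless of the length of the walk. Add a flag recording whether $e$ has been used. The walk, or pair of walks, conditioned on its stratum is then an absorbing Markov chain with $\kappa^{O(1)}$ states. Each new state in its first-visit order can be drawn by solving a linear system. Given this order, the trajectory is again such a chain, with the number of discovered states added to the state. Its time reversal supplies the other end of a link in the same way.

Let $Q_0$ and $H_0$ be the graphs of all sampled links and sliding edges. We have

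$$Q_0+H_0\approx_{O(\delta)}\mathrm{SC}(G-E(T),\text{ports}\cup T)\quad\text{for all }T.$$

**Step 5: Gluing.** We build links of level $i+1$ from those of level $i$, without reference to $T$. At a port $u$, let $d_i(u)$ be the total weight of the ends starting at $u$. Each such end $h$ draws $\rho$ independent partners $h'$ among these ends, with probabilities $\omega_{h'}/d_i(u)$. A drawn pair has weight

$$\omega_{hh'}=\frac{\omega_h\omega_{h'}}{2\rho(\omega_h+\omega_{h'})}.$$

It produces a sliding edge $(\omega_{hh'},h,h')$ of $H_{i+1}$. It also produces a link of the same weight. The ends of this link are $\bar h$ followed by $h'$, and $\bar h'$ followed by $h$, with repeated vertices removed.

As in [15], the expected weight on two distinct ends is $\omega_h\omega_{h'}/(2d_i(u))$, and each pair has leverage at most $1/\rho$ in the expected graph. By Fact 1, for all $z$,

$$\sum_{\text{pairs}}\omega_{hh'}(z_h-z_{h'})^2=(1\pm\delta)\,\frac12\min_y\sum_h\omega_h(z_h-y)^2.\tag{10}$$

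For any fixed $g$ with values in $[0,1]$, Chernoff's bound gives, for every $h$,

$$\sum_{\text{pairs containing }h}\omega_{hh'}g(h')=\frac{\omega_h}2\Big(\sum_{h'}\frac{\omega_{h'}g(h')}{d_i(u)}\pm\delta\Big),\tag{11}$$

where a pair $(h,h)$ counts twice.

Now fix any $T$. The contribution of a pair to $Q_{i+1}+H_{i+1}$ consists of the edge between $\mathrm{far}(h)$ and $\mathrm{far}(h')$, and of the edge from $s(\bar h)$ to $\bar h[T]$ for each hit member $h$ of the pair. This follows by checking the cases of zero, one and two hit members. By (10), and (11) with $g=1$,

$$(Q_{i+1}+H_{i+1})(x)=(1\pm\delta)\min_y\Gamma(x,y),$$

$$\Gamma(x,y)=\frac12\sum_h\omega_h(y_{s(h)}-x_{\mathrm{far}(h)})^2+\frac12\sum_{h\text{ hit}}\omega_h(x_{s(h)}-x_{\mathrm{far}(h)})^2,$$

where $y$ must agree with $x$ on $T$.

The form $\Gamma$ is convex and symmetric in $x,y$, and $\Gamma(x,x)=Q_i(x)$. With the values on $T$ fixed, its minimum is therefore attained at $x=y$. Consequently,

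$$\mathrm{SC}(Q_{i+1},T)+H_{i+1}\approx_\delta\mathrm{SC}(Q_i,T)\quad\text{for all }T.\tag{12}$$

**Step 6: Termination.** Call a link *free* if it avoids $T_0$. Let $P_0$ be the substochastic transition matrix on ports given by the ideal free links. It is reversible, and by (7) its spectral radius is $1-\Omega(\kappa^{-2})$. Hence $\psi=(I-P_0)^{-1}\mathbf 1$ satisfies $1\le\psi\le\Psi$ for some $\Psi=O(\kappa^2\Lambda)$. Set $\delta=\xi/(\Lambda\Psi^2)$.

Let $c_i$ be the least number such that, at every port $p$, the ends of level $i$ satisfy

$$\sum_{h\text{ free},\ s(h)=p}\omega_h\psi(s(\bar h))\le c_id_i(p)\psi(p).$$

We have $P_0\psi=\psi-\mathbf 1$, and sampled ends at $p$ have weight $O(d(p)/\rho)$. So Chernoff's bound gives $c_0\le1-1/(2\Psi)$. Applying (11) to $g=1$ and to $g(h)=\mathbf 1[h\text{ free}]\,\psi(s(\bar h))/\Psi$ gives

$$c_{i+1}\le c_i^2+3\delta\Psi.$$

After $O(\log k)$ levels, $c_i\le7\delta\Psi$. Free ends then carry at most a fraction $7\delta\Psi^2$ of the weight at each port.

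Perform one more gluing, but omit pairs of two free ends. This loses at most that fraction of the expected form in (10), and of the expected weight at each end. So (12) holds with error $O(\delta\Psi^2)$.

Every link is now hit, for every $T\supseteq T_0$, so no two nonterminal ports are adjacent in $Q_i$. Glue a last time with doubled weights, and keep only the sliding edges. By (10), they approximate $\mathrm{SC}(Q_i,T)$. Summing the $H_i$ proves (a) with error at most $\xi/2$.

There are $s=O(\log k)$ levels, and each multiplies the number of links by $2\rho$. So there are at most $mK$ objects, with lists of length $k^{O(1)}$. Discard sliding edges of weight below $\xi/(W(mK)^3)$. By Cauchy–Schwarz along their lists, this costs at most a further $\xi/2$ in (a). It leaves at most $\Lambda$ classes. No sliding edge is heavier than an edge traversed by one of its constituent walks, which proves (b).

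**Step 7: The graphs $B_\theta$.** The *pieces* of a glued sliding edge are all the links in its two gluing trees, with multiplicity. By (11), the sliding edges in which a link of weight $\omega$ occurs have total weight $O(s\omega)$, counted with multiplicity.

Count the occurrences of each vertex in pieces and in lists of $H_0$. The total is at most $mK_0$, where $K_0=k^{O(\log k)}$. Call a vertex *busy* if it has more than $kK_0$ occurrences. Let $Z_0$ consist of the busy midpoints and the midpoints adjacent to busy vertices. Then $|Z_0|=O(m/k)$. For $Z\supseteq Z_0$, a connected set of at least two vertices that avoids $Z$ contains no busy vertex.

The graph $B_\theta$ has two kinds of edges.

1. For each piece of each sliding edge of class $\theta$, join the two ports of the piece. Use the weight of the sliding edge, and take the vertex set of the piece as support.
2. Include each edge $e$ of $G$ with weight $\min(w_e,\kappa^2kK_0\theta)$, and with its endpoints as support.

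Finally, multiply all weights by $\Lambda^3$. Property (d) follows from the choice of $Z_0$.

For the right inequality of (c), let $U_i$ be the graph that joins the ports of the level-$i$ links avoiding $Z$, with their own weights. By (9), $U_0\preceq O(1)(G-Z)$. Apply (10) at a port $u$, with $z_h=x_{s(\bar h)}$ for ends avoiding $Z$ and $z_h=x_u$ for the others. Bound the minimum by its value at $y=x_u$. Summing over $u$ gives $U_{i+1}\preceq(1+\delta)U_i$. The edges of the first kind are dominated by $O(s\Lambda^3)\sum_iU_i$, and those of the second kind by $\Lambda^3(G-Z)$.

For the left inequality, consider a vertex of a truncated glued list. It is reached by crossing at most $s$ whole pieces that avoid $Z$, and then following one truncated end of level zero. By Cauchy–Schwarz, the left side of (c) is at most $O(s)$ times the sum of two terms. One is the unscaled energy of the edges of the first kind. The other is $\sum_NS_N(x)$. Here $S_N(x)$ sums $\omega\,\mathrm{osc}_Z(h,x)^2$ over the occurrences of level-zero lists $h$ of $N$ in sliding edges of class $\theta$, and $\omega$ is the weight of the sliding edge.

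By (9), $S_N(x)\le O(\Lambda)(N-Z)(x)$ for all $x$. It remains to replace $N-Z$ by its unscaled capped version $N^{\rm cap}$. Let $\mathcal I\subset\mathbb R$ be the union of the intervals spanned by $x$ on those edges of $N-Z$ whose weights were reduced. Its length satisfies

$$|\mathcal I|^2\le\frac{N^{\rm cap}(x)}{\kappa kK_0\theta}.$$

Obtain $x'$ from $x$ by shrinking each component of $\mathcal I$ to a point on the real line. Then $(N-Z)(x')\le N^{\rm cap}(x)$, and every oscillation changes by at most $|\mathcal I|$. At most $\kappa kK_0$ terms of $S_N$ are nonzero, each of weight at most $\theta$. Thus

$$S_N(x)\le2S_N(x')+2\kappa kK_0\theta|\mathcal I|^2\le O(\Lambda)N^{\rm cap}(x).$$

Since $O(s\Lambda)\le\Lambda^3$, property (c) follows. ■

### B. Proof of Lemma 2

Work with the unweighted, unsubdivided graph of edges whose midpoints are outside $Z_\theta$. Adding a midpoint to $Z_\theta$ deletes an edge. It suffices to keep the edge expansion of every component at least $k^{-O(1)}$. Cheeger's inequality then gives the claim, since all weights exceed $\theta/2$ and subdivision costs only a constant factor.

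Apply Fact 2 with $\phi=1/k$, and treat each resulting cluster separately. Let $V'$ be its remaining vertex set and $L'$ its current Laplacian. Let $\mathrm{loss}(u)$ count the cluster's edges at $u$ that have disappeared. Put $a=12k$, $g=36a^3$ and $y_{\max}=g\lceil\Lambda\rceil$.

Maintain an integer vector $y\in[0,y_{\max}]^{V'}$, initially zero. Change single coordinates by $\pm1$ as long as this increases

$$\Phi(y)=\sum_u(a\,\mathrm{loss}(u)-4)y_u-\tfrac12y^\top L'y.$$

Degrees are at most three, so at a local maximum

$$y_u<y_{\max}\Rightarrow(L'y)_u\ge a\,\mathrm{loss}(u)-6,\qquad y_u>0\Rightarrow(L'y)_u\le a\,\mathrm{loss}(u)-2.\tag{13}$$

*Case 1: no coordinate equals $y_{\max}$.* Let $S\subseteq V'$ with $|S|\le|V'|/2$, and let $\partial S$ be its current boundary. The original expansion gives $\mathrm{loss}(S)+|\partial S|\ge|S|/k$. Summing (13) gives $a\,\mathrm{loss}(S)\le6|S|+y_{\max}|\partial S|$. Hence $|\partial S|\ge|S|/(2k(1+y_{\max}))$, as required.

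*Case 2: $y_u=y_{\max}$ for some $u$.* Let $S_t$ be the component of $u$ in $\{y>t\}$. Scan $t=y_{\max}-2g,\,y_{\max}-3g,\dots$ until $|S_t|\le2|S_{t+g}|$. This happens while $t\ge0$. Put $z=\min(y-t,g)$ on $S_t$ and $z=0$ elsewhere. By (13),

$$z^\top L'z\le z^\top L'y\le3ag|S_t|.$$

By Cauchy–Schwarz, the boundaries of the $g$ sets $\{z\ge i\}$, $1\le i\le g$, have total size at most $3|S_t|\sqrt{ag}$. Each of these sets contains $S_{t+g}$. So one of them, $S$, has $|\partial S|\le|S|/a$. Every edge leaving $S$ goes to a smaller value of $y$. Summing (13) over $S$ therefore gives $2|S|\le a\,\mathrm{loss}(S)$.

Remove $\partial S$, take $S$ out of $V'$, and decompose $S$ into new clusters by Fact 2. Then restore local maximality and repeat.

Suppose that the cluster receives $b'$ adversarial deletions, and that the removed sets have total size $p$. Their total loss is at most $2b'+p/a$. Thus $2p\le2ab'+p$, or $p\le2ab'$. The boundaries and new decompositions remove $O(b'\Lambda^3)$ edges. Summing over clusters gives the stated count.

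Each coordinate change raises $\Phi$ by at least $\frac12$. Each deleted edge or removed vertex changes $\Phi$ by $k^{O(1)}$, and $\Phi\le k^{O(1)}b'$ throughout. Finding and decomposing $S$ costs $|S|k^{O(1)}$. So the total time is $mk^{O(1)}$. ■

### C. Proof of Lemma 3

**Step 1: A violation yields a witness.** Suppose that $\|x\|_M=1$ and $\varsigma x^\top\Delta x\ge\eta$. Put $a_e=(v_e^\top x)^2$, so that $\sum_ea_e\le1$. Let

$$\lambda_i=(1+\beta)^{-i},\qquad c_i=\lambda_i-\lambda_{i+1},\qquad F_i=\{e\in A:a_e\ge\lambda_i\}.$$

Sums over $i$ below range over $0\le i<\lfloor\Lambda/\beta\rfloor$. For each edge, $\sum_ic_i\mathbf 1[e\in F_i]$ lies between $(1-\beta)a_e-e^{-\Lambda/2}$ and $a_e$. Hence

$$\sum_ic_i\,\varsigma\sum_{e\in F_i}\sigma_e\ge\frac{3\eta}4.$$

Each of the three sums $\sum_ic_i|F_i|$, $\sum_ic_i|F_{i+1}\setminus F_i|/\beta$ and $\sum_ic_i/(\Lambda\lambda_i)$ is at most one. So some $F=F_i$ satisfies (4), and we find it by trying every $i$. By (4), it also satisfies

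$$\sum_{e\in F}a_e\ge\lambda_i|F|\ge\frac{\eta}{4\Lambda}.\tag{14}$$

**Step 2: Cleaning a vertex set.** Given $Y$, we repeatedly remove a witness from $A$ and delete its endpoints from $Y$. We show that in time $|Y|K^{O(1)}$ this achieves

$$|x^\top\Delta x|\le3\eta\|x\|_M^2\quad\text{for all }x\text{ supported on the remaining set }Y.\tag{15}$$

Treat $\varsigma=1$ and then $\varsigma=-1$. Using principal submatrices, let

$$D=\varsigma M_Y^{-1/2}\Delta_YM_Y^{-1/2},\qquad q=\lceil\Lambda/\eta\rceil,\qquad\Xi=(I+D)^{2q}.$$

The eigenvalues of $D$ lie in $[-1,1]$. Draw $\lceil\Lambda\rceil$ fresh standard Gaussian vectors $g$. Among the vectors $x=M_Y^{-1/2}(I+D)^qg$, keep the one of largest $M$-norm. By the Paley–Zygmund inequality and Gaussian tail bounds, w.h.p.

$$\|x\|_M^2\ge\tfrac12\operatorname{tr}\Xi,\qquad\|g\|^2\le4\Lambda|Y|,\qquad(v_e^\top x)^2\le4\Lambda\,\tilde v_e^\top\Xi\tilde v_e\ \text{ for all }e.$$

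Here $\tilde v_e$ is $M_Y^{-1/2}$ applied to the restriction of $v_e$ to $Y$.

If $D$ has an eigenvalue at least $3\eta$, the eigenvalues below $2\eta$ carry at most a fraction

$$8\Lambda|Y|\Big(\frac{1+2\eta}{1+3\eta}\Big)^{2q}\le\frac\eta2$$

of $\|x\|_M^2$. In that case $\varsigma x^\top\Delta x\ge\eta\|x\|_M^2$. We may therefore stop when this last inequality fails, or when $Y$ is empty. Otherwise Step 1 supplies a witness $F$.

Let $\Pi$ be the orthogonal projection, in the normalized coordinates, onto vectors that vanish at the endpoints of $F$. The next matrix $D$ is the compression of the present one to the range of $\Pi$. By Jensen's inequality in an eigenbasis of that compression, the next value of $\operatorname{tr}\Xi$ is at most $\operatorname{tr}(\Pi\Xi)$.

The matrix $\sum_{e\in F}\tilde v_e\tilde v_e^\top$ is at most $I$ and vanishes on the range of $\Pi$, so it is at most $I-\Pi$. With (14), this gives

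$$\operatorname{tr}((I-\Pi)\Xi)\ge\frac{\eta}{32\Lambda^2}\operatorname{tr}\Xi.$$

The trace starts at no more than $|Y|4^q$, and it is at least one while a violation exists. So there are $\tilde O(1)$ iterations.

Since $I\preceq M_Y\preceq KI$, the matrix $M_Y^{-1/2}$ can be applied by a polynomial of degree $K^{O(1)}$ with error $4^{-q}e^{-\Lambda^2}$. This error is negligible in the estimates above. Each iteration thus takes time $|Y|K^{O(1)}$.

**Step 3: Localization.** View $M$ as a network in which every vertex has a unit edge to an absorbing ground. For a set $S$, define $\mathrm{Reach}(S)$ as follows. Start from the residual $r=K\mathbf 1_S$. While some $r_u>\eta^2/K^2$, *push* $u$ by subtracting $(r_u/M_{uu})M\mathbf 1_u$ from $r$. Let $\mathrm{Reach}(S)$ be the set of pushed vertices. It contains $S$.

The residual stays nonnegative, and each push lowers its sum by at least $\eta^2/K^3$. So the time and the size of the set are $|S|K^{O(1)}$.

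The random walk from $u$ hits $s$ with probability $M^{-1}_{us}/M^{-1}_{ss}\le KM^{-1}_{us}$. The rows and columns of $M^{-1}$ sum to one. Hence these probabilities sum to at most $K$ over $u$. For $u\notin\mathrm{Reach}(S)$, their sum over $s\in S$ is at most $(M^{-1}r)_u\le\eta^2/K^2$.

Suppose that $f$ vanishes on a set $X$ and that $Mf=0$ outside $S\cup X$. Then $f_u=\sum_{s\in S\setminus X}\pi(u,s)f_s$, where $\pi(u,s)$ is the probability of first entering $S\cup X$ at $s$. Cauchy–Schwarz and the two bounds on sums give $\|f\,\mathbf 1_{\mathrm{Reach}(S)^c}\|^2\le(\eta^2/K)\|f\|^2$. Therefore

$$\|f\,\mathbf 1_{\mathrm{Reach}(S)^c}\|_M\le\eta\|f\|_M.\tag{16}$$

The probabilities $\pi$ depend only on the rows of $M$ outside $X$. So (16) remains true if the other rows have changed since $\mathrm{Reach}(S)$ was computed.

**Step 4: The monitor.** Keep a sequence of *marks*, initially listing all vertices. Whenever an edge enters or leaves $A$ or $B$, append both its endpoints. This includes edges removed in witnesses. An edge that moves counts as a removal and an insertion.

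Process the marks in order. Whenever a dyadic block with vertex set $S$ is completed, compute

$$Y_1=\mathrm{Reach}(S),\qquad S'=Y_1\cup\{\text{neighbors of }Y_1\text{ in }A\},\qquad Y=\mathrm{Reach}(S'),$$

and clean $Y$ by Step 2. A call ends when all marks have been processed. Each mark lies in at most $\Lambda$ blocks, which gives the time bound.

At the end of a call, split the sequence into completed dyadic blocks with vertex sets $S_1,\dots,S_b$, where $b\le\Lambda$. Put $X_i=\bigcup_{l>i}S_l$. The rows of $M$ and $\Delta$ outside $X_i$ have not changed since block $i$ was treated. The vertices deleted during its cleaning lie in $X_i$. So (15) still holds for vectors supported on its set $Y$ that vanish on $X_i$.

Let $\mathcal V_i$ be the space of vectors vanishing on $X_i$. Then $\{0\}=\mathcal V_0\subseteq\dots\subseteq\mathcal V_b$, and $\mathcal V_b$ is the whole space. Decompose $x=\sum_ix_i$, where $x_i\in\mathcal V_i$ is $M$-orthogonal to $\mathcal V_{i-1}$. Then $Mx_i=0$ outside $S_i\cup X_i$, and

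$$x^\top\Delta x=\sum_ix_i^\top\Delta y_i,\qquad y_i=x_i+2\sum_{l<i}x_l\in\mathcal V_i,\qquad\|y_i\|_M\le2\|x\|_M.$$

We modify the $i$-th term in three moves, using the sets $Y_1,S',Y$ of block $i$.

1. Truncate $x_i$ to $Y_1$. By (16), this changes it by at most $\eta\|x_i\|_M$.
2. Replace $y_i$ by the vector of least $M$-norm that agrees with it on $S'\cup X_i$. This does not change its pairing with the truncated $x_i$.
3. Truncate that vector to $Y$. By (16), this changes it by at most $\eta\|y_i\|_M$.

Both vectors are now covered by (15). Since $\pm\Delta\preceq M$, we obtain $|x_i^\top\Delta y_i|\le6\eta\|x_i\|_M\|y_i\|_M$. Summing over $i$ gives $|x^\top\Delta x|\le12\Lambda\eta\|x\|_M^2$. ■
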